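# Minimax Two-Sample Estimation of Sensitivity Indices for Models With Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the variance of a conditional expectation of a deterministic model from $n$ model runs and $N\ge n$ draws of the inputs, whose joint law is unknown and arbitrary. We find the minimax risk over Hölder classes, up to constants and jointly in $n$ and $N$, both when the runs are chosen and when they are i.i.d. For chosen runs the risk contains a mixed term $n^{-1/2}N^{-\beta/(2\beta+d)}$, and no sequential design does better. The estimators are built from local polynomials. They reach the efficiency bound of $N$ evaluated inputs with a vanishing fraction of the runs, and we determine how small this fraction can be.

---

The parameters of a physical model are often calibrated on experiments, which makes them correlated. Their joint law may then be available only through a sample. Such a sample can be large, whereas each run of the model may require the solution of a differential system. It is therefore useful to know how far input draws can replace model runs.

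Consider a model
$$Y=\eta(X),\qquad X\in[0,1]^d,$$
and let $U$ consist of the first $k<d$ coordinates of $X$. With $m(u)=\mathbb E(Y\mid U=u)$, the sensitivity index of $U$ is
$$S=\frac{\theta}{\operatorname{Var}(Y)},\qquad \theta=\operatorname{Var}(m(U)).$$
First order indices correspond to $k=1$.

Da Veiga, Wahl and Gamboa (2009) estimate $\theta$ from two samples. They fit $m$ by local linear regression on $n$ runs, and take the empirical variance of the fit on $n'$ further inputs. Their Theorem 1 gives the leading bias terms $M_1h^2+M_2/(nh)$, which are of order $n^{-2/3}$ when the bandwidth $h$ balances them. They leave the variance open and expect a nonparametric rate. Later estimators reach the rate $n^{-1/2}$, which is optimal when only the pairs $(U,Y)$ are used.

We determine what can be achieved with all the coordinates of the $N=n+n'$ inputs. Let $\eta$ have smoothness $\beta>0$ and let $m$ have smoothness $s\ge k/4$. These are separate conditions, because $m$ depends on the input law. If the user may choose where to run the model, the minimax error is of order
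$$N^{-1/2}+n^{-1/2}N^{-\beta/(2\beta+d)}+n^{-1/2-\beta/d_s},\tag{1}$$
where
$$d_s=d-k+\lambda k,\qquad \lambda=\min\Big(1,\frac{2\beta+d-k}{2s}\Big).$$
If the runs are made at the first $n$ inputs, as in the original procedure, it is of order
$$N^{-1/2}+n^{-1/2-\beta/d}+n^{-1}.\tag{2}$$
The input law need not have a density.

Section 1 reviews earlier approaches. Section 2 defines the estimators and states the results, Section 3 gives two examples, and Section 4 discusses limitations. The assumptions and proofs are in the appendix.

## 1. EARLIER APPROACHES

### 1.1 Estimation From One Input-Output Sample

Root-$n$ estimation of $S$ goes back to Doksum and Samarov (1995). Gamboa et al. (2022) obtain it with ranks. Efficient estimators are given by Da Veiga and Gamboa (2013), Klein and Rochet (2023), Da Veiga et al. (2023), and Dette and Han (2026). With $\mu=\mathbb EY$, the efficient influence function of $\theta$ is
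$$\psi=(m(U)-\mu)(2Y-m(U)-\mu)-\theta .$$
The threshold $s=k/4$ is familiar from higher order influence functions (Robins et al. 2008; Liu et al. 2017). The device of multiplying residuals from two separate fits, which we use below, is taken from Newey and Robins (2018).

These methods allow dependent inputs. They treat $Y-m(U)$ as noise, however, and so cannot pass $n^{-1/2}$. Broto, Bachoc and Depecker (2020) use an input sample to imitate conditional sampling by nearest neighbours, with a plain Monte Carlo average over the runs.

### 1.2 Metamodels and Control Variates

The rate $n^{-1/2-\beta/d}$ is that of randomized integration against the uniform law (Bakhvalov 1959). It is obtained by using a metamodel as a control variate. Krieg, Novak and Sonnleitner (2022) and Blanchet et al. (2023) study this method with uniform i.i.d. points. Leluc et al. (2023) treat $\beta\le1$ for measures that give mass of order $r^d$ to balls of radius $r$.

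For sensitivity indices with independent inputs of known law, Panin (2021) obtains fast rates from metamodels, and Qian et al. (2018) use control variates. These works do not address the cost of learning an arbitrary dependence structure.

### 1.3 Semi-Supervised Estimation

Unlabelled inputs are known to improve the estimation of means (Zhang, Brown and Cai 2019), of the explained variance of linear models (Cai and Guo 2020), and of expectations of U-statistics (Kim et al. 2024). That theory is aimed at noisy responses and at rates no faster than $n^{-1/2}$. To our knowledge, neither (1) nor (2) has been obtained for an unknown input law.

## 2. ESTIMATION METHODOLOGY

We first construct a statistic $T(y)$ that would be accurate if all the outputs $y_i=\eta(X_i)$, $i\le N$, were known. We then approximate it with $n$ runs.

### 2.1 Construction of the Estimators

Fix an integer $p\ge\max(s,\beta)$. Let $\phi(z)$ be the vector of monomials of degree at most $p$ in $z$, and let $D$ be its length in dimension $d$. The dyadic cubes of a given side are taken to form a partition of the unit cube.

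Every finite nonempty family of points has a *basis*. By this we mean a subfamily of at most $D$ points such that every $\phi(z_i)$ is a combination of their monomial vectors with coefficients in $[-1,1]$. To find one, choose among the $\phi(z_i)$ a linear basis of their span with maximal volume, and apply Cramer's rule. This is Auerbach's classical argument. The coefficients define a rule that reproduces polynomials at $z_i$.

**Local polynomial matrices.** Given points $z_i$ in a unit cube and an integer $M$, visit the dyadic cubes from the largest to the smallest. In each cube $Q$, extract successively $M$ bases $B_1(Q),\dots,B_M(Q)$ from the points of $Q$ that remain. Remove each basis before choosing the next, and stop if no point of $Q$ is left.

Each index $i$ is removed in some cube $Q_i$, of side $h_i$. For $a\le M$, let row $i$ of $W_a$ contain the coefficients of $\phi(z_i)$ on the $a$-th basis of the parent of $Q_i$. The row is zero if $Q_i$ is the unit cube. Put $\bar W=M^{-1}\sum_aW_a$.

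**The complete-data statistic.** Let $w_i\ge0$ be weights with sum $N$. Apply the construction, with $M\ge2$, to the $U_i$ with $w_i>0$, and set the other rows and columns to zero. Define
$$F_{iaa'}(y)=y_i^2-(y-W_ay)_i\,(y-W_{a'}y)_i,$$
$$\Phi(y)=\sum_i\frac{w_i}{N}\,\frac1{M(M-1)}\sum_{a\ne a'}F_{iaa'}(y),\qquad T(y)=\Phi(y)-\Big(\frac1N\sum_iw_iy_i\Big)^2 .$$

**Chosen runs.** The parameters are a dyadic bandwidth $h$, a fraction $\pi\in[h^k,1]$ and an integer $q$.

*Step 1: thin the sample.* If $\pi=1$, put $w_i=1$ for all $i$. Otherwise let $\nu=\pi h^{-k}$, and let $H$ be the smallest dyadic side that is at least $\nu^{-1/k}$.

A *column* is a nonempty set $\{i:U_i\in Q\}$, with $Q$ dyadic of side $h$. A column $c$ has load $|c|/N+h^k$. Each column of load greater than $1/\nu$ forms a group by itself. Within each dyadic cube of side $H$, pack the other columns into groups, closing a group as soon as its load reaches $1/\nu$.

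For each group consider the polytope
$$\Big\{(w_c)\ge0:\ \sum_c(w_c-1)=0,\quad \sum_c(w_c-1)\sum_{i\in c}\phi(U_i)=0\Big\}.\tag{3}$$
It is compact and contains $(1,\dots,1)$. We may therefore draw a random vertex with mean $(1,\dots,1)$, independently in each group. Put $w_i=w_c$ for $i\in c$. This step applies to whole columns the ideas of stochastic quadrature (Haber 1969) and balanced sampling (Deville and Tillé 2004).

*Step 2: build a metamodel.* In each dyadic cube of side $h$ in $[0,1]^d$, choose a basis of the $X_i$ with $w_i>0$ and run the model on it. The corresponding rules give predictions $f_i$ at all the retained inputs.

*Step 3: correct it.* Draw $q$ independent triples $(i,a,a')$, where $i$ has probability $w_i/N$ and the pair $a\ne a'$ is uniform. Run the model at the at most $2D+1$ inputs entering each $F_{iaa'}$. With sums over the drawn triples, set
$$\hat\Phi=\Phi(f)+\frac1q\sum\big(F_{iaa'}(y)-F_{iaa'}(f)\big),\qquad \hat\mu=\frac{w^\top f}N+\frac1q\sum(y_i-f_i),$$
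and $\hat T_{\rm ch}=\hat\Phi-\hat\mu^2$.

**I.i.d. runs.** Take $w_i=1$ and $q=\lfloor n/3\rfloor$. Draw three batches of $q$ independent uniform indices in $\{1,\dots,N\}$. Reorder the sample, by a permutation depending only on these draws, so that the drawn positions hold evaluated inputs. The reordered sample is i.i.d. and independent of the draws.

The first batch gives the metamodel. For each $X_i$, consider the dyadic cubes of side at least $2^{-q}$ that contain it. Take the smallest one in which $\phi(X_i)$ is a combination of the monomial vectors of the first-batch points, with coefficients of $\ell^1$ norm at most $D$. Let $f_i$ be the same combination of their outputs, and put $f_i=0$ if there is no such cube.

With $(e_i)$ the standard basis of $\mathbb R^N$, the other two batches give
$$\hat y^{(j)}=f+\frac Nq\sum_{i\text{ in batch }j}(y_i-f_i)e_i\quad(j=2,3),\qquad \hat T_{\rm iid}=\frac1N\,\hat y^{(2)\top}G\,\hat y^{(3)}.$$
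The matrix $G$ is specified below. Throughout, ties are broken lexicographically and non-unique coefficients are taken of minimal Euclidean norm.

### 2.2 Choice of the Tuning Parameters

Let $M_0=2$ in Theorems 1 and 2, and $M_0=\lceil\log N\rceil$ in Theorem 3.

For chosen runs, take $M=M_0$ and $q=\lfloor n/(3D^2+5D+1)\rfloor$. Let $h$ be the smallest dyadic side such that
$$h\ge\max\big(q^{-1/d_s},\,N^{-1/(2\beta+d)}\big),\qquad\text{and put}\quad\pi=\min(1,qh^d).\tag{4}$$
Then $\pi\ge h^k$, because $d_s\ge d-k$.

For i.i.d. runs, let $b=\min(\beta/d,1/2)$, and write $T(y)=y^\top G_0y/N$ with $G_0$ symmetric.

- If $b\le1/4$, take $M=\max(M_0,\lceil N/n^{1+2b}\rceil)$ and $G=G_0$.
- If $b>1/4$, take $M=M_0$ and $G=G_0-(I-V)^\top G_0(I-V)$. Here $V$ is the matrix $\bar W$ built from the full vectors $X_i$, with $M'=\lceil N/n^{3/2}\rceil$ bases per cube.

When no smoothness of $\eta$ is assumed, take $b=0$ and a simpler metamodel. Choose a dyadic side $h_n\to0$ with $nh_n^d\to\infty$. Let $f_i$ be the output of the earliest first-batch point in the cube of side $h_n$ containing $X_i$, or $0$ if there is none.

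### 2.3 Theoretical Properties

Assumptions (A0)–(A2) and (B) are listed in Appendix A.1. Define the minimax risk as
$$\inf_{\hat T}\ \sup_{(P,\eta)}\ \mathbb E|\hat T-\theta|,$$
where the supremum is over all input laws $P$ and models $\eta$ satisfying (A0)–(A2). Procedures observe $X_1,\dots,X_N$ and may be randomized.

We write $R_{\rm ch}(n,N)$ for this risk when the procedure may run the model at $n$ points chosen sequentially anywhere in $[0,1]^d$. We write $R_{\rm iid}(n,N)$ when it receives $\eta(X_1),\dots,\eta(X_n)$. The symbol $\asymp$ means equality up to positive factors that, like $n_0$, depend only on $d,k,\beta,s,L$ and $p$.

**Theorem 1.** *Let $\beta>0$ and $s\ge k/4$. For all $N\ge n\ge n_0$,*
$$R_{\rm ch}(n,N)\asymp N^{-1/2}+n^{-1/2}N^{-\beta/(2\beta+d)}+n^{-1/2-\beta/d_s}.$$
*The upper bound is attained by $\hat T_{\rm ch}$, whose runs are selected among the observed inputs before any output is seen.*

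*Remark 1.* The middle term comes from discarding data. Keeping a fraction $\pi$ of the columns raises the sampling error to $(\pi N)^{-1/2}$. It also concentrates the runs, so that the error of Step 3 falls to $n^{-1/2}(\pi/n)^{\beta/d}$. Balancing the two gives the middle term. The smoothness of $m$ limits how many columns can be dropped, and this gives the last term.

**Theorem 2.** *Let $\beta>0$ and $s\ge k/4$. For all $N\ge n\ge n_0$,*
$$R_{\rm iid}(n,N)\asymp N^{-1/2}+n^{-1/2-\beta/d}+n^{-1}.$$
*The upper bound is attained by $\hat T_{\rm iid}$.*

*Remark 2.* For large enough $N$, choosing the runs thus improves the rate exactly when $\beta>d/2$ or $s>\beta+(d-k)/2$.

Let $\bar\psi_N$ be the average of $\psi$ over all $N$ inputs, evaluated or not.

**Theorem 3.** *Fix $(P,\eta)$ satisfying (A0) and (A1) with $s>k/4$, and let $N\ge n\to\infty$.*

1. *Under (A2), if $n/N^{d/(2\beta+d)}\to\infty$, then $\hat T_{\rm ch}=\theta+\bar\psi_N+o_P(N^{-1/2})$. Hence $\sqrt N(\hat T_{\rm ch}-\theta)$ converges in law to $\mathcal N(0,\mathbb E\psi^2)$.*
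2. *If in addition $n/\sqrt N\to\infty$, the same holds for $\hat T_{\rm iid}$.*
3. *Under (B) instead of (A2), the version with $b=0$ satisfies $\hat T_{\rm iid}=\theta+\bar\psi_N+o_P(n^{-1/2})$.*

*Remark 3.* The thresholds in parts 1 and 2 are of the right order. If $n$ is of smaller order than the threshold, Theorems 1 and 2 show that $\sqrt N$ times the minimax risk diverges.

*Remark 4.* Part 3 uses the data of Da Veiga, Wahl and Gamboa (2009) and less than their assumptions, read as holding on the whole support. The error is $o_P(n^{-1/2})$ as soon as $n'/n\to\infty$. Moreover, $\hat T_{\rm iid}$ is then conditionally unbiased for $T(y)$. By Lemma 2, its bias is $O(n^{-\kappa})$ for every $\kappa<1$ when $s\ge k/2$.

### 2.4 Application to Sensitivity Indices

In the setting of Theorem 3, all the weights equal one for large $n$. Estimate $\mathbb EY^j$, for $j=1,2$, by the mean of the $f_i^j$ plus the mean of $y_i^j-f_i^j$ over the indices of Step 3 or of the second batch. Conditionally, this is unbiased for $N^{-1}\sum y_i^j$, with variance at most $(qN)^{-1}\sum(y_i^j-f_i^j)^2$. The metamodel bounds in the appendix make this error negligible in each of the three cases.

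Let $\hat\sigma_Y^2$ be the resulting estimate of $\operatorname{Var}(Y)>0$, and let $\hat S=\hat T/\hat\sigma^2_Y$. By the delta method, Theorem 3 holds for $\hat S$ with $\psi$ replaced by
$$\frac{\psi-S\{(Y-\mu)^2-\operatorname{Var}(Y)\}}{\operatorname{Var}(Y)}.$$
In the same way, $\hat\sigma_Y^2-\hat T$ estimates $\mathbb E\operatorname{Var}(Y\mid U)$, the second quantity studied by Da Veiga, Wahl and Gamboa.

## 3. EXAMPLES

### 3.1 A Lipschitz Model With a Smooth Main Effect

The second analytical model of Da Veiga, Wahl and Gamboa has two inputs. It is only Lipschitz, since it contains the absolute value of the second input, but its conditional mean given the first input is smooth. After rescaling, it belongs to a class with $d=2$, $k=1$, $\beta=1$ and $s=3$. Then $d_s=3/2$, and the minimax errors over this class are as follows.

| Size of the input sample | I.i.d. runs | Chosen runs |
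|---|---|---|
| $n\le N\le n^2$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $n^2\le N\le n^{8/3}$ | $n^{-1}$ | $n^{-1/2}N^{-1/4}$ |
| $N\ge n^{8/3}$ | $n^{-1}$ | $n^{-7/6}$ |

### 3.2 A Smooth Model With Eight Inputs

Take $d=8$, $k=1$, $\beta=8$ and $s=3$. To match the efficiency bound of $N$ evaluated inputs, it suffices to have $n/N^{1/3}\to\infty$ with chosen runs, or $n/N^{1/2}\to\infty$ with i.i.d. runs. Neither exponent can be lowered.

## 4. DISCUSSION AND CONCLUSION

For a deterministic model, a sample of unevaluated inputs changes the rate at which sensitivity indices can be estimated, whatever the dependence between the inputs. Theorems 1 and 2 give this rate for both kinds of design, without logarithmic gaps.

Our tuning uses $\beta$ and $s$, and the constants grow quickly with the dimension. We have not studied numerical performance. We also leave open the range $s<k/4$, where even the related problem of estimating a constant noise variance is delicate (Aronow and Lopatto 2026).

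## APPENDIX: PROOFS OF THEOREMS

### A.1 Assumptions and Notation

The Hölder ball $\mathcal H^\gamma(L)$ consists of the functions on a unit cube whose derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$.

- **(A0)** $X_1,\dots,X_N$ are i.i.d. with an arbitrary law $P$ on $[0,1]^d$, and $1\le k<d$.
- **(A1)** $m$ has a version in $\mathcal H^s(L)$, with $s\ge k/4$.
- **(A2)** $\eta\in\mathcal H^\beta(L)$.
- **(B)** $\eta$ is Borel, $\mathbb EY^4<\infty$, and $\operatorname{Var}(Y\mid U)$ is bounded.

Constants $c,C>0$ may change from line to line. They never depend on $n$, $N$ or $M$. For $v\in\mathbb R^N$, put $\|v\|_\alpha^\alpha=N^{-1}\sum|v_i|^\alpha$.

Call a matrix *bounded* if its absolute row and column sums are at most $C$. Such a matrix has operator norm at most $C$ for every $\|\cdot\|_\alpha$ with $\alpha\ge1$. Since $2|r_ir_j|^\alpha\le|r_i|^{2\alpha}+|r_j|^{2\alpha}$, it also satisfies
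$$N^{-1}\sum_{i,j}|G_{ij}||r_ir_j|^\alpha\le C\|r\|_{2\alpha}^{2\alpha}.\tag{5}$$
Call it *$M$-flat* if moreover its entries are at most $C/M$ in absolute value. The product of an $M$-flat matrix and a bounded one, in either order, is $M$-flat.

### A.2 The Complete-Data Statistic

**Lemma 1.** *Build $W_1,\dots,W_M$ from any points $z_i\in[0,1]^{d'}$, with $d'\le d$.*

1. *The $W_a$ have zero diagonal and rows of $\ell^1$ norm at most $D$. No column is nonzero in two of them, and $\bar W$ is $M$-flat.*
2. *If $g\in\mathcal H^\gamma(L)$ with $\gamma\le p$, and $g_i=g(z_i)$, then $|(g-W_ag)_i|\le Ch_i^\gamma$.*
3. *If $0\le\alpha_i\le\alpha$, $\sum\alpha_i=1$ and $0<\kappa<1$, then $\sum\alpha_ih_i^{\kappa d'}\le C_\kappa(M\alpha)^\kappa$.*

*Proof.* An index removed in a child of $Q$ was still present when each basis of $Q$ was chosen, so the rows are well defined. Each index $j$ belongs to exactly one basis $B_a(Q)$. Column $j$ can be nonzero only in that $W_a$, and only in the at most $2^{d'}MD$ rows removed in the children of $Q$. All entries lie in $[-1,1]$, and part 1 follows.

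For part 2, row $i$ reproduces the Taylor polynomial of $g$ at $z_i$ from points at distance at most $Ch_i$. When $h_i=1$, the bound is trivial.

For part 3, at most $MD2^{jd'}$ indices have $h_i=2^{-j}$. With $h_*=(M\alpha)^{1/d'}$, the sum is at most
$$h_*^{\kappa d'}+\alpha MD\sum_{j:\,2^{-j}>h_*}2^{jd'(1-\kappa)}\le C_\kappa(M\alpha)^\kappa.\qquad\square$$

Write $m_i=m(U_i)$ and $\varepsilon_i=y_i-m_i$.

**Lemma 2.** *Assume (A0), (A1) and that $\operatorname{Var}(Y\mid U)$ is bounded.*

1. *Let $M=2$. If the weights depend only on the $U_i$ and on independent randomness, and $w_i\le2/\pi$, then*
$$\mathbb E\Big|\Phi(y)-\frac1N\sum w_im_i^2\Big|+\mathbb E\Big|\frac1N\sum w_i\varepsilon_i\Big|\le\frac C{\sqrt{\pi N}}.$$
2. *Let $w_i=1$, $2\le M\le N$, $0<\kappa<1$ and $\kappa\le2s/k$. Then $|\mathbb ET(y)-\theta|\le C(M/N)^\kappa$, and*
$$\mathbb E|T(y)-\theta-\bar\psi_N|\le C\Big\{\Big(\frac MN\Big)^\kappa+\frac{(M/N)^{\kappa/2}+M^{-1/2}}{\sqrt N}\Big\}.$$

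*Proof.* With $\Omega=\operatorname{diag}(w)$, we have $\Phi(y)=y^\top Ay/N$, where
$$A=\Omega\bar W+\bar W^\top\Omega-\frac1{M(M-1)}\sum_{a\ne a'}W_a^\top\Omega W_{a'}.$$
By Lemma 1, $A$ is symmetric with zero diagonal. Given the $U_i$ and the weights, the $\varepsilon_i$ are independent and centred, with bounded variances. In the decomposition
$$\Phi(y)=\Phi(m)+\frac2N\varepsilon^\top Am+\frac1N\varepsilon^\top A\varepsilon,\tag{6}$$
the last two terms are therefore centred. Their conditional variances are at most $C\|Am\|_2^2/N$ and $CN^{-2}\sum A_{ij}^2$. Lemma 1 also gives
$$\Big|\Phi(m)-\frac1N\sum w_im_i^2\Big|\le\frac CN\sum w_ih_i^{2s}.\tag{7}$$

In case 1, $\pi A$ is bounded and $\sum|A_{ij}|\le CN$. Both variances are thus at most $C/(\pi N)$, and so is that of $N^{-1}\sum w_i\varepsilon_i$. Part 3 of Lemma 1, with $\kappa=1/2$, bounds (7) by $C(\pi N)^{-1/2}$.

In case 2, (7) is at most $C(M/N)^\kappa$. The last term of $A$ is dominated entrywise by $2|\bar W|^\top|\bar W|$. So $A$ is $M$-flat, and the last term of (6) has variance at most $C/(NM)$.

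Next, $I-A$ is the average of $(I-W_a)^\top(I-W_{a'})$ over $a\neq a'$. Hence $|(I-A)m|$ is dominated entrywise by $C(I+|\bar W|^\top)(h_i^{2s/2})_i$, which gives $\|(I-A)m\|_2^2\le C(M/N)^\kappa$. Replacing $Am$ by $m$ in (6) thus costs a centred term of variance at most $C(M/N)^\kappa/N$. Finally, with $\bar y$ the mean of the $y_i$,
$$\frac1N\sum(m_i^2+2m_i\varepsilon_i)-\bar y^2=\theta+\bar\psi_N-(\bar y-\mu)^2,$$
and $\mathbb E(\bar y-\mu)^2\le C/N$. $\square$

### A.3 Proof of Theorem 1: Upper Bound

**Thinning.** Suppose $\pi<1$. The total load is at most 2, so at most $2\nu$ groups have load at least $1/\nu$. Each of the $H^{-k}\le\nu$ cubes contains at most one other group. There are thus at most $3\nu$ groups. A vertex of (3) has at most $D+1$ nonzero coordinates, so at most $3(D+1)\nu$ columns are retained.

A group with a single column has weight one. Any other group has load at most $2/\nu$, hence at most $2/\pi$ columns and at most $2N/\nu$ points. The constraints in (3) give $w_i\le2/\pi$ and $\sum w_i=N$.

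Let $g$ be $m$ or $m^2$, both of which lie in $\mathcal H^s(C)$. Given the inputs, the contributions of the groups to $\sum(w_i-1)g(U_i)$ are independent and centred. They vanish for groups with a single column. In any other group, (3) allows us to subtract a Taylor polynomial from $g$, so the contribution is at most $CH^sN/\nu$. Therefore
$$\mathbb E\Big|\frac1N\sum(w_i-1)g(U_i)\Big|\le C\nu^{-1/2-s/k}.\tag{8}$$
When $\pi=1$, the left side is zero.

**Number of runs.** Each column lies in $h^{-(d-k)}$ dyadic cubes of side $h$ in $[0,1]^d$. Step 2 thus uses at most $3D(D+1)\pi h^{-d}\le3D(D+1)q$ runs, and this also holds when $\pi=1$. Step 3 uses at most $(2D+1)q$ runs. The total is at most $n$.

**Error.** By Taylor's formula, $|f_i-y_i|\le Ch^\beta$ at every retained input. Hence $|F_{iaa'}(y)-F_{iaa'}(f)|\le Ch^\beta$. The two estimates of Step 3 are conditionally unbiased for $\Phi(y)$ and $w^\top y/N$, and they are bounded. It follows that
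$$\mathbb E|\hat T_{\rm ch}-T(y)|\le Cq^{-1/2}h^\beta.\tag{9}$$
The unweighted means of $m_i$ and $m_i^2$ have errors $O(N^{-1/2})$. Together with part 1 of Lemma 2, (8) and (9), this gives
$$\mathbb E|\hat T_{\rm ch}-\theta|\le C\big\{(\pi N)^{-1/2}+\nu^{-1/2-s/k}\,\mathbf 1_{\pi<1}+q^{-1/2}h^\beta\big\}.$$

If $\pi<1$, then $(\pi N)^{-1/2}=(qNh^d)^{-1/2}\le q^{-1/2}h^\beta$ by (4). Also $qh^{d}<1\le qh^{d_s}$, so $\lambda<1$ and $\lambda s=\beta+(d-k)/2$. Since $\nu=qh^{d-k}\ge h^{-\lambda k}$,
$$\nu^{-1/2-s/k}\le(qh^{d-k})^{-1/2}h^{\lambda s}=q^{-1/2}h^\beta .$$
In all cases the risk is at most $C(N^{-1/2}+q^{-1/2}h^\beta)$. By (4), this is of order (1). $\square$

### A.4 Proof of Theorem 1: Lower Bound

Write $\mathrm{Hel}^2$ for the squared $L^2$ distance between the square roots of two densities. We use the usual reduction to testing. Suppose that two priors on the class give laws of the data with $\mathrm{Hel}^2\le1/16$. Suppose also that, with probability at least $3/4$ each, they place $\theta$ in two sets at distance $\Delta$. The total variation distance is then at most $1/4$. Under one of the priors, any estimator errs by at least $\Delta/2$ with probability at least $1/8$, so the risk is at least $\Delta/16$.

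Let $x^{(j)}$ denote the $j$-th coordinate of $x$, and let $c_0>0$ be a small constant.

**The term $N^{-1/2}$.** Take $\eta(x)=c_0x^{(1)}$. Let $P$ put mass $1/4$ or $1/4+cN^{-1/2}$ at $(1,0,\dots,0)$, and the rest at the origin. The runs carry no information, $\mathrm{Hel}^2\le Cc^2$, and the two values of $\theta$ differ by a multiple of $N^{-1/2}$.

The other two terms rest on the following information bound for sequential designs.

**Lemma 3.** *Let $(Z,\xi)$ have density $\rho$, where $Z$ takes finitely many values and $\xi\in\mathbb R^K$. Suppose that, as a function of $\xi$, $\rho$ is $C^2$ with compact support, its first two derivatives vanish on $\{\rho=0\}$, and $\sqrt\rho$ is $C^1$.*

*A deterministic procedure observes $Z$ and sequentially reads a set $\Lambda$ of coordinates of $\xi+tv$. Let $v_\Lambda$ equal $v$ on $\Lambda$ and $0$ elsewhere. Then the laws of its observations for $t=0$ and $t=\tau$ satisfy*
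$$\mathrm{Hel}^2\le\frac{\tau^2}4\sup_{0\le t\le\tau}J_t,\qquad J_t=\mathbb E_t\big[-v_\Lambda^\top\nabla_\xi^2\log\rho(Z,\xi)\,v_\Lambda\big].$$

*Proof.* Put $\xi^*=\xi+tv_\Lambda$. If the procedure is run on $\xi^*$ in place of $\xi+tv$, it reads the same coordinates and sees the same values. So $\Lambda$ and the observations are functions of $(Z,\xi^*)$ that do not depend on $t$.

For fixed $Z$, the map $\xi\mapsto\xi^*$ is a bijection, with inverse $\xi^*\mapsto\xi^*-tv_{\Lambda(Z,\xi^*)}$. It is a translation on each of finitely many measurable pieces, so it preserves Lebesgue measure. Hence $(Z,\xi^*)$ has density
$$\rho_t(Z,\xi^*)=\rho\big(Z,\xi^*-tv_{\Lambda(Z,\xi^*)}\big).$$
Differentiating $\int\rho_t=1$ twice shows that the Fisher information $4\int(\partial_t\sqrt{\rho_t})^2$ equals $-\mathbb E_t\partial_t^2\log\rho_t=J_t$. Now apply the Cauchy–Schwarz inequality to $\sqrt{\rho_\tau}-\sqrt{\rho_0}=\int_0^\tau\partial_t\sqrt{\rho_t}\,dt$. $\square$

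Our bounds on $J_t$ will hold for every deterministic procedure. Randomized procedures are covered by conditioning on their randomness.

**A common construction.** In this subsection $h\le H\le1/2$ are reciprocals of integers. The *sites* are the points of
$$\{H,2H,\dots,1\}^k\times\tfrac14\{h,2h,\dots,1\}^{d-k}.$$
The column over $u$ consists of the $\ell=h^{-(d-k)}$ sites whose first $k$ coordinates equal $u$. There are $K=H^{-k}\ell$ sites in all. For a vector $\xi$ indexed by the sites, $\bar\xi_u$ is its mean on that column, and $u(z)$ denotes the column of $z$. If $U$ is uniform on its grid, then $\operatorname{Var}(U^{(1)})\ge1/16$.

Let $\omega$ be smooth, supported in the ball of radius $1/10$, with $\omega(0)=1$. Put $\delta=c_0h^\beta$, $v_z=z^{(1)}$ and
$$\eta_{\xi,t}(x)=c_0x^{(1)}+\delta\sum_z(\xi_z+tv_z)\,\omega\Big(\frac{x-z}h\Big).\tag{10}$$
The bumps have disjoint supports. For $|\xi_z|\le2$, $0\le t\le1$ and $c_0$ small, $\eta_{\xi,t}$ belongs to $\mathcal H^\beta(L/2)$. A run, wherever it is made, reveals at most one coordinate of $\xi+tv$.

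Let $g$ be the probability density proportional to $(1-x^2)_+^4$. On $(-1,1)$ put
$$\Gamma(x)=-(\log g)''(x)=\frac{8(1+x^2)}{(1-x^2)^2}.$$
The function $\Gamma^2g$ is bounded. Since $g$ vanishes to fourth order at $\pm1$, the two priors below satisfy the conditions of Lemma 3.

**The term $n^{-1/2-\beta/d_s}$.** Take $1/H=\lfloor h^{-\lambda}\rfloor$, so that $K\asymp h^{-d_s}$. Choose $h$ so that $K\asymp n$ and $K\ge C_1n$, with $C_1$ a large constant. Let $P$ be uniform on the sites. The input sample is then independent of $(\xi,t)$ and can be treated as part of the randomization.

Give $\xi$ the density proportional to
$$\prod_zg(\xi_z)\prod_ug(\sqrt\ell\,\bar\xi_u).$$
The columns are independent and symmetric. The variance of $g$ is $1/11$, so Chebyshev's inequality bounds the normalizing constant of each column from below. Consequently $\Gamma(\xi_z)$ and $\Gamma(\sqrt\ell\,\bar\xi_u)$ have second moments at most $C$.

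On the grid, $m(u)=(c_0+\delta t)u^{(1)}+\delta\bar\xi_u$, and
$$|\delta\bar\xi_u|\le\delta/\sqrt\ell\le c_0h^{\lambda s}\le c_0H^s.$$
Interpolating the last term of $m$ by disjoint bumps of width proportional to $H$ shows that (A1) holds.

Let $\Lambda_u$ be the part of $\Lambda$ in column $u$. Since $|\Lambda_u|^2/\ell\le|\Lambda_u|$ and $|\Lambda|\le n$, the Cauchy–Schwarz inequality gives
$$J_t\le\mathbb E_t\sum_{z\in\Lambda}\big\{\Gamma(\xi_z)+\Gamma(\sqrt\ell\,\bar\xi_{u(z)})\big\}\le C\sqrt{nK}.$$
So $\mathrm{Hel}^2\le1/16$ for $\tau=c(nK)^{-1/4}$.

The prior mean of $\theta$ is $(c_0+\delta t)^2\operatorname{Var}(U^{(1)})$ plus a term free of $t$. The two means thus differ by at least $c\delta\tau$. Changing one column changes $\theta$ by at most $CH^k\delta/\sqrt\ell$. By the Efron–Stein inequality, the prior standard deviation of $\theta$ is at most $C\delta/\sqrt K$.

The ratio of the gap to this bound is at least $cC_1^{1/4}$. For large $C_1$, Chebyshev's inequality allows the testing argument with $\Delta\asymp\delta\tau\asymp n^{-1/2-\beta/d_s}$.

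**The term $n^{-1/2}N^{-\beta/(2\beta+d)}$.** Take $1/H=1/h=\lceil N^{1/(2\beta+d)}\rceil$, so that $Nh^{2\beta+d}\le1$. For $n_0$ large, $h^\beta\le1/2$. Let the $\xi_z$ be independent with density $g$. We now perturb the input law so as to cancel the effect of $\xi$ on $m$.

Let $\chi$ be a smooth function vanishing on $[0,1/4]$, with $\chi(1/2)=-1$ and $\chi(1)=1$. The model is $\eta_{\xi,t}(x)+c_0\chi(x^{(d)})$. Over each $u$ add two points $x_u^-$ and $x_u^+$, with last coordinates $1/2$ and $1$. All the bumps vanish at these points.

Under $P_\xi$, $U$ is uniform on its grid. Given $U=u$, $X$ is a uniform site of the column with probability $1/2$, and equals $x_u^\pm$ with probability $(1\mp h^\beta\bar\xi_u)/4$. Then
$$m(u)=c_0u^{(1)}+\frac\delta2\big(\bar\xi_u+tu^{(1)}\big)-\frac{c_0h^\beta}2\bar\xi_u=\Big(c_0+\frac{\delta t}2\Big)u^{(1)}.$$
So (A1) holds, $\theta$ depends only on $t$, and its values at $0$ and $\tau$ differ by at least $c\delta\tau$. It remains to show that $J_t\le Cn$, for then we may take $\tau=cn^{-1/2}$.

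Apply Lemma 3 with $Z=(X_1,\dots,X_N)$, whose joint law with $\xi$ does not depend on $t$. Let $N_u=\#\{i:U_i=u\}$. Differentiating the log-likelihood gives
$$J_t\le\mathbb E_t\sum_{z\in\Lambda}\Gamma(\xi_z)+4\,\mathbb E_t\sum_uN_uh^{2\beta}\frac{|\Lambda_u|^2}{\ell^2}.\tag{11}$$
The $N_u$ are binomial with mean $Nh^k$, which grows as a power of $N$. Chernoff's bound gives $\mathbb E\max_uN_u\le CNh^k$. The second term of (11) is therefore at most $CnNh^{2\beta+k}/\ell\le Cn$.

For the first term, fix a site $z$ and let $\xi$ and $\xi'$ differ only at $z$. The log-likelihood ratio of $P_\xi^{\otimes N}$ to $P_{\xi'}^{\otimes N}$ is a sum of $N$ independent terms. Each is bounded by $Ch^\beta/\ell$ and vanishes outside an event of probability at most $h^k$. Under $P_\xi^{\otimes N}$, the variance of the sum is at most $CNh^{2\beta+k}/\ell^2\le C/\ell$. Its mean obeys the same bound, because the Kullback–Leibler divergence of one observation is at most its $\chi^2$ divergence. By Bernstein's inequality, the sum exceeds 1 with probability at most $e^{-c\ell}$.

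The decision to read $z$ is made before $\xi_z+tv_z$ is seen. The event $\{z\in\Lambda\}$ thus corresponds to the same set of samples $Z$ under $\xi$ and under $\xi'$. It follows that
$$\mathbb P_t(z\in\Lambda\mid\xi)\le e\,\mathbb P_t(z\in\Lambda\mid\xi')+e^{-c\ell}.$$
Average over $\xi'_z$ with density $g$. The right side then depends only on the coordinates other than $z$, which are independent of $\xi_z$. Multiplying by $\Gamma(\xi_z)$, taking expectations and summing over $z$, we obtain
$$\mathbb E_t\sum_{z\in\Lambda}\Gamma(\xi_z)\le\Big(\int\Gamma g\Big)\big(en+Ke^{-c\ell}\big)\le Cn,$$
since $K=\ell^{d/(d-k)}$. This proves the last of the three lower bounds, and their maximum is of order (1). $\square$

### A.5 Proof of Theorem 2

We first bound the error of the metamodel. For $\beta\le1$, related bounds for nearest neighbours are given by Kohler and Krzyżak (2013). The packing argument below is the standard one for porous sets.

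**Lemma 4.** *Under (A0) and (A2), the residuals $r=y-f$ satisfy $\mathbb E\|r\|_{1/b}^{1/b}\le C/n$.*

*Proof.* Consider any points $z_0,\dots,z_q$ in the unit cube. Call $i$ *exposed* in a dyadic cube $Q\ni z_i$ if $\phi(z_i)$ is not a combination, with $\ell^1$ norm at most $D$, of the $\phi(z_j)$ with $j\ne i$ and $z_j\in Q$. Only the members of a basis can be exposed, so a cube has at most $D$ exposed indices. Call a cube *bad* if it has at least one. We claim that the volumes of the bad cubes satisfy
$$\sum_{Q\text{ bad}}|Q|\le C.\tag{12}$$

On the unit cube, the Lipschitz constant of a polynomial of degree at most $p$ is bounded by a constant times its supremum norm. By scaling, there is an integer $j_0=j_0(d,p)$ with the following property. If a finite subset of $Q$ meets every dyadic subcube $j_0-1$ generations below $Q$, then the supremum norm on $Q$ of any such polynomial is at most twice its supremum norm on the subset. By the Hahn–Banach theorem, evaluation at any point of $Q$ is then a combination of evaluations on the subset, with $\ell^1$ norm at most $2\le D$.

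If all the subcubes $j_0$ generations below $Q$ are occupied, this property holds even after one point is deleted. A bad cube $Q$ therefore has an empty subcube $j_0$ generations below it. Let $E(Q)$ be the maximal empty dyadic cube containing that subcube. Since $Q$ is occupied, $E(Q)$ lies between 1 and $j_0$ generations below $Q$. Maximal empty cubes are disjoint, and each equals $E(Q)$ for at most $j_0$ cubes $Q$. This proves (12) with $C=j_02^{j_0d}$.

Let $\sigma_i$ be the smallest side, at least $2^{-q}$, of a dyadic cube containing $z_i$ in which $i$ is not exposed. Put $\sigma_i=1$ if there is none. Unless $\sigma_i=2^{-q}$, the index $i$ is exposed in a cube of side at least $\sigma_i/2$. By (12), $\sum_i\sigma_i^d\le C$.

Now condition on the input sample. Let $z_1,\dots,z_q$ be the first batch, and let $z_0$ be one more uniform draw from the sample. By exchangeability, $\mathbb E\sigma_0^d\le C/q$. The prediction error at $z_0$ is at most $C\sigma_0^\beta\le C\sigma_0^{bd}$, and the lemma follows. $\square$

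**Upper bound.** We first compare $y^\top Gy/N$ with $\theta$.

If $b\le1/4$, then $G=A-\mathbf 1\mathbf 1^\top/N$ is $M$-flat. Lemma 2 with $\kappa=1/2$ gives $\mathbb E|T(y)-\theta|\le C(N^{-1/2}+n^{-1/2-b})$.

If $b>1/4$, then $\mathbb E|T(y)-\theta|\le CN^{-1/2}$, and $G=V^\top G_0+G_0V-V^\top G_0V$ is $M'$-flat. Lemma 1 with $\kappa=\min(2b,2/3)>1/2$ gives
$$|y^\top Gy/N-T(y)|\le C\|(I-V)y\|_2^2\le C(M'/N)^\kappa\le C(N^{-\kappa}+n^{-1/2-b}),\tag{13}$$
because $3\kappa/2=\min(3b,1)\ge1/2+b$.

It remains to prove that
$$\mathbb E|\hat T_{\rm iid}-y^\top Gy/N|\le Cn^{-1/2-b}.\tag{14}$$
Condition on the inputs and the first batch. Then $\hat y^{(2)}_i=y_i+r_i\zeta_i$ and $\hat y^{(3)}_i=y_i+r_i\zeta_i'$, where $\zeta_i+1$ and $\zeta_i'+1$ are $N/q$ times the multiplicities of $i$ in the two batches. The vectors $\zeta$ and $\zeta'$ are independent and centred. Their covariance matrices are at most $(N/q)I$, and $\mathbb E|\zeta_i|\le2$.

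The difference in (14) is the sum of two linear terms and the bilinear term $N^{-1}\sum G_{ij}r_ir_j\zeta_i\zeta'_j$. The conditional second moments of a linear term and of the bilinear term are at most
$$\frac1{qN}\sum_ir_i^2(Gy)_i^2\qquad\text{and}\qquad\frac1{q^2}\sum_{i,j}G_{ij}^2r_i^2r_j^2.\tag{15}$$
The second bound remains valid when both sums are restricted to any set of pairs $(i,j)$.

The entries of $Gy$ are bounded, and $\mathbb E\|r\|_2^2\le Cn^{-2b}$ by Lemma 4 and Jensen's inequality. So the linear terms are of order $n^{-1/2-b}$.

If $b\le1/4$, then $\mathbb E\|r\|_4^4\le Cn^{-4b}$. By (5), the bilinear term has second moment at most $CN(Mq^2)^{-1}n^{-4b}\le Cn^{-1-2b}$.

If $b>1/4$, put $\alpha=1/(2b)\in[1,2)$ and $\tau=n^{-b}$. By (5) and Lemma 4,
$$\mathbb E\,N^{-1}\sum|G_{ij}||r_ir_j|^\alpha\le C/n .$$
The pairs with $|r_ir_j|>\tau$ contribute at most $C\tau^{1-\alpha}/n=Cn^{-1/2-b}$ in absolute mean. The other pairs contribute a second moment of at most
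$$\frac{CN}{M'q^2}\cdot\frac{\tau^{2-\alpha}}n\le Cn^{-1-2b}.$$
This proves (14).

**Lower bound.** The term $N^{-1/2}$ was obtained in A.4.

For the term $n^{-1}$, let $P$ put mass $1/n$ at $(1,0,\dots,0)$ and the rest at the origin. The models $0$ and $c_0x^{(1)}$ give the same data with probability $(1-1/n)^n\ge1/4$. Their values of $\theta$ differ by at least $c/n$.

For the term $n^{-1/2-\beta/d}$, use the sites of A.4 with $H=h$ and $8n\le K\le Cn$, and let $P$ be uniform on them. Let the $\xi_z$ be independent with density $g$, and use (10) with $\xi_z-\bar\xi_{u(z)}$ in place of $\xi_z$. Then $m(u)=(c_0+\delta t)u^{(1)}$.

The number of runs in a column is binomial with mean at most $\ell/8$. With probability at least $1-K(e/4)^{\ell/2}$, no column receives more than $\ell/2$ runs. On this event there is a vector $v'$ that equals $v$ at the evaluated sites, has zero column sums, and satisfies $|v'_z|\le1$. The outputs under $(\xi,\tau)$ are then the outputs under $(\xi+\tau v',0)$.

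Since $\sqrt g$ is $C^1$ with compact support, this shift of $\xi$ has $\mathrm{Hel}^2\le CK\tau^2$. The inputs have the same law under both priors, so the laws of the data satisfy
$$\mathrm{Hel}^2\le CK\tau^2+2K(e/4)^{\ell/2}.$$
Taking $\tau=cn^{-1/2}$ gives $\Delta\asymp\delta\tau\asymp n^{-1/2-\beta/d}$. $\square$

### A.6 Proof of Theorem 3

We use part 2 of Lemma 2 with $\kappa=\min(2s/k,2/3)>1/2$. For $M=\lceil\log N\rceil$, it gives $T(y)=\theta+\bar\psi_N+o_P(N^{-1/2})$.

In part 1, $h\asymp N^{-1/(2\beta+d)}$ and $\pi=1$ for large $n$. The bound (9) is then $o(N^{-1/2})$, which proves the claim.

In part 2, $n^{1+2b}/N\to\infty$, so $M=M_0$ for large $n$. The bounds (13) and (14) do not depend on $M_0$, and both are $o(N^{-1/2})$.

In part 3, $M=\max(M_0,\lceil N/n\rceil)$, and Lemma 2 gives $T(y)=\theta+\bar\psi_N+o_P(n^{-1/2})$. By (5) and (15), the conditional second moment of $\hat T_{\rm iid}-T(y)$ is at most
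$$Cn^{-1}\big(\|r\|_4^2\|y\|_4^2+\|r\|_4^4\big).$$
It thus suffices to show that $\mathbb E\|r\|_4^4\to0$. This expectation equals $\mathbb Er_{i_0}^4$, where $i_0$ is one more uniform index.

By exchangeability, the cube of $X_{i_0}$ contains no first-batch point with probability at most $h_n^{-d}/(q+1)$, which tends to zero. Since $y_{i_0}$ has the law of $Y$ and $\mathbb EY^4<\infty$, this event contributes $o(1)$.

Otherwise, given the inputs and the cubes of all the draws, $i_0$ and the index used to predict $y_{i_0}$ are both uniform among the indices in the same cube. The contribution is then at most $16\,\mathbb E|\eta(X)-\eta_n(X)|^4$, where $\eta_n(X)$ is the conditional expectation of $\eta(X)$ given the dyadic cube of side $h_n$ containing $X$. This tends to zero by the martingale convergence theorem. $\square$

## REFERENCES

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

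Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* 31 (2015).

Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.

Broto, B., Bachoc, F. and Depecker, M. (2020). Variance reduction for estimation of Shapley effects and adaptation to unknown input distribution. *SIAM/ASA J. Uncertain. Quantif.* 8.

Cai, T. T. and Guo, Z. (2020). Semi-supervised inference for explained variance in high-dimensional linear regression and its applications. arXiv:1806.06179.

Da Veiga, S. and Gamboa, F. (2013). Efficient estimation of sensitivity indices. *J. Nonparametr. Stat.* 25. arXiv:1203.2899.

Da Veiga, S., Gamboa, F., Klein, T., Lagnoux, A. and Prieur, C. (2023). Sensitivity analysis from a single input/output sample. arXiv:2303.17832.

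Da Veiga, S., Wahl, F. and Gamboa, F. (2009). Local polynomial estimation for sensitivity analysis on models with correlated inputs. *Technometrics* 51. arXiv:0803.3504.

Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Doksum, K. and Samarov, A. (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.* 23.

Gamboa, F., Gremaud, P., Klein, T. and Lagnoux, A. (2022). Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. *Bernoulli* 28.

Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* 23.

Kim, I., Wasserman, L., Balakrishnan, S. and Neykov, M. (2024). Semi-supervised U-statistics. arXiv:2402.18921.

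Klein, T. and Rochet, P. (2023). Efficiency of the averaged rank-based estimator for first order Sobol index inference. arXiv:2306.05842.

Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statist. Probab. Lett.* 83.

Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055.

Leluc, R., Portier, F., Segers, J. and Zhuman, A. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Panin, I. (2021). Risk of estimators for Sobol' sensitivity indices based on metamodels. arXiv:1912.11070.

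Qian, E., Peherstorfer, B., O'Malley, D., Vesselinov, V. V. and Willcox, K. (2018). Multifidelity Monte Carlo estimation of variance and sensitivity indices. *SIAM/ASA J. Uncertain. Quantif.* 6.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. arXiv:1606.07268.
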